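# The Exact Price of Jittering for Learning Robust Estimators in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jittering, i.e., adding noise to the measurements during training, is a cheap substitute for adversarial training. Krainovic, Soltanolkotabi, and Heckel proved that it yields an asymptotically optimal robust linear denoiser for Gaussian signals in a $d$-dimensional subspace. For other forward operators their simulations showed only a small loss. We determine how large this loss can be. Deleting a single pixel can make the robust risk of jittering exceed the optimum by a factor of $(1-o(1))(d/16)^{1/3}$. This holds for every distribution of the training noise that is chosen without knowing the subspace, even though non-Gaussian noise produces nonlinear estimators. Conversely, white Gaussian noise never loses more than a factor of $(1+o(1))(d/16)^{1/3}$. We also prove a dimension-free law: if the optimal robust risk is a small fraction $\rho$ of the signal energy, the best guarantee for jittering is the fraction $(\tfrac34+o(1))\rho^{2/3}$. For Gaussian signals with an arbitrary covariance of rank $d$, the price relative to the best linear estimator is $(1+o(1))(d/16)^{1/2}$.

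## 1 Introduction

Learned reconstruction methods can be made robust to worst-case perturbations by adversarial training [Mad+18], which solves a maximization problem for every training example. Adding random noise to the training measurements costs almost nothing and often works well [GMM22, KSH23]. It is therefore useful to know how much robustness this shortcut can give up.

Let $f$ be an estimator of a signal $x\in\mathbb R^n$ from a measurement $y=Ax+z\in\mathbb R^m$. Its robust risk is
$$
R_\epsilon(f)=\mathbb E\sup_{\|e\|\le\epsilon}\|f(y+e)-x\|^2 ,
$$
and we write $R^*_\epsilon$ for the infimum over all Borel estimators. Training via jittering draws noise $w$ from a distribution $\nu$, independently of $(x,y)$, and minimizes $\mathbb E\|f(y+w)-x\|^2$. With unlimited data and model capacity, the result is
$$
f_\nu(v)=\mathbb E[x\mid y+w=v].
$$

Krainovic, Soltanolkotabi, and Heckel [KSH23] studied Gaussian signals in a $d$-dimensional subspace. For $A=I$ and $d\to\infty$, they showed that white Gaussian jittering minimizes the robust risk among symmetric linear estimators. For other operators they found numerically that jittering is suboptimal, but by a small margin. This leaves open whether jittering is always optimal up to a constant factor and, if not, whether a better noise distribution repairs it. We answer both questions.

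**Results for signals in a subspace.** We first give an example in which $A$ only deletes one pixel. For any noise distribution that does not depend on the subspace, jittering loses a factor of $(1-o(1))(d/16)^{1/3}$ on this example. We assume nothing about the distribution. It may be discrete, heavy-tailed, correlated, or a mixture of many noise levels. The estimator $f_\nu$ then has no closed form, which is the main difficulty.

Second, we prove a matching upper bound for white Gaussian noise, for all operators, noise levels, and perturbation levels. White Gaussian noise is thus asymptotically the best such choice, including the leading constant. To do better, the noise has to use the singular vectors of the problem, and then a factor of two is achievable.

**Results for general Gaussian signals.** For an arbitrary signal covariance of rank $d$, the price rises to $(d/16)^{1/2}$. Jittering can then have a robust risk of half the signal energy while a projection has vanishing relative risk.

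## 2 Related work

**Jittering for inverse problems.** Genzel et al. [GMM22] found empirically that noise injection makes reconstruction networks robust. The closest work to ours is [KSH23], from which we take the model and the question. Beyond denoising, it compares jittering numerically with a conjectured optimal estimator. We do not use that conjecture, and we know of no earlier sharp bound on the ratio of the two risks. Burger et al. [Bur+25] analyze supervised and adversarial training of spectral filters as regularization methods. Van Maarschalkerwaart et al. [Maa+26] bound a distributionally robust risk by the standard risk and a Lipschitz constant.

**Robust linear regression.** For linear models, training with white noise is ridge regularization [Bis95]. With a scalar response and Gaussian features, the optimal $\ell_2$-robust linear predictor is a ridge estimator [XZC21]. Scetbon and Dohmatob [SD23] show that early stopping is optimal up to a constant for Euclidean attacks, but can fail for Mahalanobis attacks. Our separation occurs for Euclidean attacks and is due to the vector-valued output. Like [SD23], we compare the robust risk of a linear map with its standard risk plus a norm penalty.

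**Saturation of Tikhonov regularization.** Apart from trivial cases, the worst-case error of Tikhonov regularization at noise level $\delta$ cannot decay faster than $\delta^{2/3}$ [EHN96, Chapter 5]. This classical effect is the mechanism behind our example when $\nu$ is white Gaussian. We show that the nonlinear estimators learned with all other noise distributions saturate too, with the same constant.

**Randomized smoothing.** Impossibility results for arbitrary noise distributions are known for certifying classifiers against $\ell_p$-perturbations with $p>2$ [Blu+20, Yan+20]. They concern averaging at test time. We bound the actual $\ell_2$-robust risk of an estimator trained with noise.

## 3 Theory for the price of jittering

We start with the lower bound for signals in a subspace, then show that it is tight, and finally turn to general Gaussian signals. The proofs are in the appendix.

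### 3.1 Problem setup

The signal is $x=Uc$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns and $c\sim\mathcal N(0,I_d)$. The measurement noise $z\sim\mathcal N(0,\sigma^2I_m)$ is independent of $x$, with $\sigma\ge0$, and the perturbation level is $\epsilon>0$. This is the model of [KSH23], scaled so that the signal energy is $d$. Norms are Euclidean for vectors and spectral for matrices.

We call a rule for choosing $\nu$ *oblivious* if it depends only on $A$, $d$, $\sigma$, $\epsilon$, and the singular values of $AU$. White Gaussian noise with the best variance for the problem at hand is an oblivious rule, since its robust risk does not depend on the singular vectors.

Our lower bounds hold for every version of the conditional expectation $f_\nu$. In our upper bounds $\nu$ is Gaussian and $f_\nu$ is the linear version.

### 3.2 Inpainting a single pixel

Let $n=d+1$ and $k=d-1$, and let $A=[I_d\;\;0]$ delete the last pixel. For a unit vector $\theta\in\mathbb R^d$ and $u\in(0,1)$, define
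$$
P=I-\theta\theta^T,\qquad C=P+u\,\theta\theta^T,\qquad
U_\theta=\begin{bmatrix}C^{1/2}\\ \sqrt{1-u}\;\theta^T\end{bmatrix}.
\tag{1}
$$
The columns of $U_\theta$ are orthonormal. For every $\theta$, the singular values of $AU_\theta=C^{1/2}$ are $1,\dots,1,\sqrt u$.

**Theorem 1.** *Let $\sigma=0$, $1\le\epsilon^2\le k$, and $u=\frac12(\epsilon^2/k)^{1/3}$. For every $\theta$, the linear estimator $y\mapsto U_\theta Py$ has robust risk $1+\epsilon^2$. For every probability distribution $\nu$ on $\mathbb R^d$, and $\theta$ uniform on the unit sphere,*
$$
\mathbb E_\theta\,R_\epsilon(f_\nu)\;\ge\;\tfrac34\,k^{1/3}\epsilon^{4/3}\,\bigl(1-33\,u^{1/4}\bigr).
$$
*If $\nu$ is rotation invariant, this bound holds for every $\theta$.*

Here $f_\nu$ is trained on data from the true subspace $U_\theta$. Only the noise distribution is fixed in advance. The attack is the single vector $e=\epsilon\theta$, which does not depend on the signal or on the estimator.

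To see where the rate comes from, take $\nu=\mathcal N(0,tI)$. Then $f_\nu(v)=U_\theta C^{1/2}(C+tI)^{-1}v$, and this attack gives
$$
R_\epsilon(f_\nu)\;\ge\;\frac{k\,t^2}{(1+t)^2}+\frac{\epsilon^2u}{(u+t)^2}\;\ge\;\frac{3ku^2}{(1+2u)^2},
\qquad 3ku^2=\tfrac34k^{1/3}\epsilon^{4/3}.
\tag{2}
$$
A robust estimator should discard the weakly measured direction $\theta$. Jittering does so only when $t\gg u$, but then it also shrinks the $k$ well-measured directions.

For general $\nu$, we study the conditional distribution of $w$ at the attacked measurement. If the estimator is accurate in the well-measured directions, Gaussian integration by parts shows that this distribution has small total variance. Integration by parts over $\theta$ then shows that so little variance cannot explain the attack as noise. The estimator therefore treats part of the attack as signal and amplifies it.

The absence of measurement noise is not essential. A separation of the same order holds when the noise energy $\sigma^2d$ is as large as $\epsilon^2$ (Appendix A.4). The same proof also applies to $U=I$ and $A=C^{1/2}$, where the noise distribution may depend on the subspace but not on the direction $\theta$ of the operator.

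**Numerical example.** The error term in Theorem 1 decays slowly, but (2) is effective at practical sizes. For $\epsilon^2=2$ and $d=32000$, the subspace dimension that [KSH23] uses to model its images, optimally tuned Gaussian jittering loses a factor of more than $11$. For $\epsilon^2/d=10^{-3}$ and large $d$, it loses a factor of more than $6$. Training without noise has robust risk $\epsilon^2/u=8ku^2$. Thus, as $u\to0$, jittering retains at least $3/8$ of the risk of standard training, while the optimal estimator retains a vanishing fraction.

### 3.3 General linear inverse problems

The next theorem shows that no operator is asymptotically worse than a missing pixel.

**Theorem 2.** *For all $A$, $U$, $\sigma$, and $\epsilon$, there is a variance $t>0$, chosen obliviously, such that $\nu=\mathcal N(0,tI)$ satisfies*
$$
R_\epsilon(f_\nu)\le\bigl(\sqrt\Gamma+6\bigr)^2R^*_\epsilon,
\qquad
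\Gamma=\min\Bigl\{\Bigl(\frac d{16}\Bigr)^{1/3},\ \frac34\Bigl(\frac d{R^*_\epsilon}\Bigr)^{1/3}\Bigr\}.
$$

The bound holds in every dimension, and the benchmark $R^*_\epsilon$ includes nonlinear estimators.

#### 3.3.1 The price of oblivious jittering

Combining the two theorems gives the best possible guarantees.

**Corollary 1.** *With the infimum taken over oblivious rules and the supremum over problems as in Section 3.1,*
$$
\inf\ \sup_{\operatorname{rank}U=d}\ \frac{R_\epsilon(f_\nu)}{R^*_\epsilon}=(1+o(1))\Bigl(\frac d{16}\Bigr)^{1/3}\qquad\text{as }d\to\infty,
$$
$$
\inf\ \sup_{R^*_\epsilon/d\,\le\,\rho}\ \frac{R_\epsilon(f_\nu)}{d}=\Bigl(\frac34+o(1)\Bigr)\rho^{2/3}\qquad\text{as }\rho\to0 .
$$
*The second supremum ranges over all dimensions. White Gaussian noise attains both asymptotics.*

The upper bounds follow from Theorem 2. For the lower bounds, note that an oblivious rule uses the same $\nu$ for all $\theta$ in (1). The first follows from Theorem 1 with $\epsilon^2=2$, and the second with $\epsilon^2=\rho d-1$ and $d\to\infty$.

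This is consistent with the simulations of [KSH23]. There the optimal robust risk is a sizable fraction of the signal energy, and in that regime Theorem 2 gives a constant factor. Jittering can be far from optimal only when accurate robust reconstruction is possible.

#### 3.3.2 Jittering along the singular vectors

The proof of Theorem 2 also shows that obliviousness cannot be dropped from the lower bound.

**Proposition 1.** *For every problem there is a centered Gaussian distribution $\nu$, with independent components along the left singular vectors of $AU$ and $\mathbb E\|w\|^2=\epsilon^2$, such that $R_\epsilon(f_\nu)\le2R^*_\epsilon$.*

The variances are chosen by water-filling, in the spirit of least favorable spectra in robust Wiener filtering [KP85].

### 3.4 General Gaussian signals

Now let $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has rank $d$. As in [KSH23], we compare with the smallest robust risk of a linear estimator, denoted by $R^{\rm lin}_\epsilon$.

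**Theorem 3.** *(a) For all $\Sigma$, $A$, $\sigma$, and $\epsilon$,*
$$
\inf_{t>0}R_\epsilon\bigl(f_{\mathcal N(0,tI)}\bigr)\le\bigl((d/16)^{1/4}+2\bigr)^2R^{\rm lin}_\epsilon .
$$
*(b) Let $k=d-1\ge1$, $\sigma=0$, and $\epsilon^2=\sqrt k$. Let $A$ delete the last pixel of*
$$
x=\bigl(y,\ (\sqrt k-1)^{1/2}\,\theta^Ty\bigr),\qquad y\sim\mathcal N(0,I_d).
$$
*Then $R^{\rm lin}_\epsilon\le2\sqrt k$ for every unit vector $\theta$. For every distribution $\nu$ and uniform $\theta$, we have $\mathbb E_\theta R_\epsilon(f_\nu)\ge k/2$.*

In part (b), the operator, the spectrum of $\Sigma$, and the distribution of the measurements are the same for all $\theta$. The price of jittering with any noise chosen from this information is therefore $(1+o(1))(d/16)^{1/2}$. The signal energy in part (b) is $k+\sqrt k$, so the dimension-free law of Corollary 1 does not extend to general covariances.

## 4 Conclusion

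The optimality of jittering for subspace denoising does not survive the deletion of one pixel, even up to a constant factor. The worst-case loss is asymptotically $(d/16)^{1/3}$ for signals in a subspace. For general Gaussian signals it is $(d/16)^{1/2}$, relative to linear estimators. Changing the noise distribution obliviously improves neither constant.

Our results concern population minimizers over all functions. They do not account for additional regularization from a network architecture or from early stopping.

## A Proof of Theorem 1

Since $y=C^{1/2}c$, the error of the linear estimator is $U_\theta(Pe-\theta\theta^Tc)$. Its squared norm is $\|Pe\|^2+(\theta^Tc)^2$, so the robust risk is $1+\epsilon^2$.

The lower bound uses integration by parts on posterior averages, a standard technique for spin glasses [Tal11]. Throughout, $\epsilon^2=8ku^3$, $\epsilon\ge1$, and $u\le1/2$.

### A.1 The risk as a posterior average

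Let $v=y+\epsilon\theta$ be the attacked measurement. We realize the joint distribution of $(\theta,v)$ as
$$
v=g+b\theta,\qquad g=PG,\qquad b=\epsilon+\sqrt u\,\xi ,
$$
where $\theta$, $G\sim\mathcal N(0,I_d)$, and $\xi\sim\mathcal N(0,1)$ are independent. The symbol $\mathbb E$ averages over these three variables.

For $w\in\mathbb R^d$, write $\alpha=\theta^Tw$, $s=Pw$, and $S=\|s\|^2$. The conditional expectation given that the training input equals $v$ is
$$
\langle F\rangle=\frac{\int F\,e^{\ell}\,d\nu(w)}{\int e^{\ell}\,d\nu(w)},
\qquad
\ell=v^TC^{-1}w-\tfrac12w^TC^{-1}w=g^Tw+\frac{b\alpha}u-\frac S2-\frac{\alpha^2}{2u}.
$$

No moment assumption on $\nu$ is needed. Choose $r_0$ with $\nu(\|w\|\le r_0)\ge1/2$, and let $W=\frac12(v-w)^TC^{-1}(v-w)$. Then
$$
\langle e^{W}\rangle=\Bigl(\int e^{-W}d\nu\Bigr)^{-1}\le2\exp\frac{(\|v\|+r_0)^2}{2u}.
$$
Since $W\ge\frac12\|v-w\|^2$, Markov's inequality shows that each moment $\langle\|w\|^j\rangle$ is bounded by a polynomial in $\|v\|$, uniformly in $\theta$. This justifies the differentiations and integrations by parts below.

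We have $x=U_\theta C^{-1/2}y$, and so $f_\nu(v)=U_\theta C^{-1/2}(v-\langle w\rangle)$. Given $\theta$, both the training input and $v$ have positive densities, so the choice of version does not matter. It follows that
$$
\|f_\nu(v)-x\|^2=\|C^{-1/2}(\epsilon\theta-\langle w\rangle)\|^2=\|\langle s\rangle\|^2+\frac{(\epsilon-\langle\alpha\rangle)^2}{u}.
\tag{3}
$$
Define $\beta,\gamma\ge0$ by
$$
\mathbb E\|\langle s\rangle\|^2=ku^2\beta^2,\qquad \mathbb E(\epsilon-\langle\alpha\rangle)^2=\epsilon^2\gamma^2 .
$$
Then
$$
\mathbb E_\theta R_\epsilon(f_\nu)\ge\mathbb E\|f_\nu(v)-x\|^2=ku^2(\beta^2+8\gamma^2).
\tag{4}
$$
It suffices to prove $\beta^2+8\gamma^2\ge3(1-33u^{1/4})$. We may therefore assume $\beta^2+8\gamma^2\le3$, so that $\beta\le2$ and $\gamma\le2/3$.

### A.2 Upper bounding the posterior variances

Let
$$
V_s=\mathbb E\langle\|s-\langle s\rangle\|^2\rangle,\qquad V_\alpha=\mathbb E\langle(\alpha-\langle\alpha\rangle)^2\rangle .
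$$
Given $\theta$, the vector $g$ is standard Gaussian on the $k$-dimensional space $\theta^\perp$. The divergence of $\langle s\rangle$ with respect to $g$ is $\langle\|s-\langle s\rangle\|^2\rangle$. Likewise, $\partial_\xi\langle\alpha\rangle=u^{-1/2}\langle(\alpha-\langle\alpha\rangle)^2\rangle$. Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$
V_s=\mathbb E\,g^T\langle s\rangle\le ku\beta,
\qquad
V_\alpha=\sqrt u\;\mathbb E\,\xi(\langle\alpha\rangle-\epsilon)\le\sqrt u\,\epsilon\gamma\le\sqrt u\,\epsilon^2 .
\tag{5}
$$
Consequently,
$$
\mathbb E\langle S\rangle\le ku(\beta+u\beta^2),
\qquad
\mathbb E\langle\alpha^2\rangle\le\epsilon^2(1+\gamma)^2+V_\alpha\le4\epsilon^2 .
\tag{6}
$$

### A.3 Lower bounding the risk

**Integration by parts on the sphere.** Let $\nabla$ and $\operatorname{div}$ be the gradient and divergence on the unit sphere in the variable $\theta$, with $G$, $\xi$, and $w$ fixed. We have
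$$
\nabla\alpha=s,\qquad\operatorname{div}s=-k\alpha,\qquad\nabla S=-2\alpha s,\qquad\nabla(g^Tw)=-\alpha g-(\theta^TG)s .
$$
The last two identities follow from $S=\|w\|^2-\alpha^2$ and $g^Tw=G^Tw-(\theta^TG)\alpha$. With $r=b-(1-u)\alpha$, we obtain
$$
\nabla\ell=\Bigl(\frac ru-\theta^TG\Bigr)s-\alpha g .
$$

We use the weight $h=1/(ku+S)$, which satisfies
$$
\operatorname{div}(hs)=-k\alpha h+2\alpha h^2S,\qquad hS\le1,\qquad\|hs\|\le\frac1{2\sqrt{ku}} .
\tag{7}
$$
The map $\theta\mapsto\langle hs\rangle$ is a smooth tangent vector field, so its divergence has mean zero:
$$
0=\mathbb E\langle\operatorname{div}(hs)\rangle+\mathbb E\bigl[\langle hs^T\nabla\ell\rangle-\langle hs\rangle^T\langle\nabla\ell\rangle\bigr].
$$
The term containing $\theta^TG$ vanishes, because $\theta^TG$ is centered and independent of $(\theta,g,b)$. Multiplying by $u$ and using $h(ku+S)=1$ to collect the terms in $\alpha$ gives
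$$
\mathbb E\langle\alpha\rangle=T_1+T_2-T_3-T_4,
\tag{8}
$$
where
$$
\begin{aligned}
T_1&=\mathbb E\,b\langle hS\rangle, &
T_2&=u\,\mathbb E\langle\alpha(hS+2h^2S)\rangle,\\
T_3&=\mathbb E\,\langle hs\rangle^T\langle rs\rangle, &
T_4&=u\,\mathbb E\langle h\,g^Ts\,(\alpha-\langle\alpha\rangle)\rangle .
\end{aligned}
$$

**The main term.** We have $hS=\psi(S/(ku))$ for the increasing concave function $\psi(a)=a/(1+a)$. Jensen's inequality and (6) yield
$$
T_1\le\epsilon\,\psi(\beta+u\beta^2)+\sqrt u\le\epsilon\Bigl(\frac\beta{1+\beta}+u+\sqrt u\Bigr).
$$

**The error terms.** By (7), $2h^2S\le1/(2ku)=4u^2/\epsilon^2\le1$. Hence (6) gives $|T_2|\le4u\epsilon$.

For $T_3$, write
$$
\langle rs\rangle=\langle r\rangle\langle s\rangle-(1-u)\bigl\langle(\alpha-\langle\alpha\rangle)(s-\langle s\rangle)\bigr\rangle .
$$
The variable $\langle r\rangle=\sqrt u\,\xi+u\epsilon+(1-u)(\epsilon-\langle\alpha\rangle)$ has $L^2$-norm at most $1+\epsilon\le2\epsilon$. By (5), (7), and Cauchy–Schwarz,
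$$
|T_3|\le\frac{2\epsilon\sqrt k\,u\beta+\sqrt{V_\alpha V_s}}{2\sqrt{ku}}\le\epsilon\bigl(2\sqrt u+u^{1/4}\bigr).
$$
Since $\mathbb E\|g\|^2=k$, the same tools give
$$
|T_4|\le\frac{u\sqrt{kV_\alpha}}{2\sqrt{ku}}\le\epsilon\sqrt u .
$$

**Combining the bounds.** Inserting the four bounds into (8) gives
$$
\gamma\ge1-\frac{\mathbb E\langle\alpha\rangle}{\epsilon}\ge\frac1{1+\beta}-10u^{1/4}.
$$
The convex function $\beta^2+8/(1+\beta)^2$ attains its minimum value $3$ at $\beta=1$. By the triangle inequality in $\mathbb R^2$,
$$
\sqrt{\beta^2+8\gamma^2}\ge\sqrt3-10\sqrt8\,u^{1/4}.
$$
As $20\sqrt{8/3}<33$, this implies $\beta^2+8\gamma^2\ge3(1-33u^{1/4})$, and (4) gives the claimed bound. If $\nu$ is rotation invariant, the mean of (3) given $\theta$ does not depend on $\theta$, so the bound holds for each $\theta$. ∎

### A.4 White Gaussian jittering and measurement noise

**Proof of (2).** For $\nu=\mathcal N(0,tI)$ we have $\langle s\rangle=tg/(1+t)$ and $\langle\alpha\rangle=tb/(u+t)$. Taking the mean of (3) gives the first inequality. With $t=au$, the middle expression of (2) is
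$$
ku^2\Bigl[\frac{a^2}{(1+au)^2}+\frac8{(1+a)^2}\Bigr].
$$
For $a\le2$, the bracket is at least $3/(1+2u)^2$, since $a^2+8/(1+a)^2\ge3$. For $a>2$, its first term alone exceeds this value.

**Measurement noise.** Suppose that $\sigma^2d\le\epsilon^2$ and $u\le1/4$, so that $\sigma^2\le8u^3<u$. Multiply $A$ by $\sqrt{1-\sigma^2}$, and construct $U_\theta$ with $(u-\sigma^2)/(1-\sigma^2)$ in place of $u$. Keeping $C=P+u\theta\theta^T$, we get $AU_\theta=(C-\sigma^2I)^{1/2}$.

The noisy measurement again has distribution $\mathcal N(0,C)$, and
$$
c=(I-\sigma^2C^{-1})^{1/2}C^{-1/2}y+c',
$$
where $c'$ is centered and independent of $y$. The mean squared error of $f_\nu$ under the attack is therefore at least $1-\sigma^2/u\ge1-8u^2$ times the mean of (3). The linear estimator $\sqrt{1-\sigma^2}\,U_\theta P$ has robust risk at most $1+(\sigma\sqrt k+\epsilon)^2\le1+4\epsilon^2$.

## B Proofs of Theorem 2 and Proposition 1

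If $AU=0$, jittering gives the zero estimator, which is optimal. Assume $AU\neq0$, and let $\lambda_1,\dots,\lambda_d$ be its singular values, padded with zeros if necessary.

After orthogonal changes of coordinates, $y_i=\lambda_ic_i+z_i$ whenever $\lambda_i>0$, and all other coordinates of $y$ are independent noise. Put $\omega_i=\lambda_i^2+\sigma^2$. Coefficients with $\lambda_i=0$ are estimated by zero, and for them we read every fraction with numerator $\lambda_i$ or $\lambda_i^2$ as zero.

### B.1 Lower bounding the optimal risk

We use the following lemma, which is proved in Section B.3.

**Lemma 1.** *Let $g\sim\mathcal N(0,1)$ and $a\ge0$. There is a randomized perturbation $\tilde g$ of $g$ with $|\tilde g-g|\le a$ such that $\mathbb E(F(\tilde g)-g)^2\ge a^2/(1+a^2)$ for every Borel function $F$.*

By continuity, we can choose $L>0$ so that the numbers $t_i=(\lambda_i/L-\omega_i)_+$ sum to $\epsilon^2$. For each $i$ with $\lambda_i>0$, apply Lemma 1 independently to $y_i/\sqrt{\omega_i}$, with $a^2=t_i/\omega_i$. The total perturbation has norm at most $\epsilon$.

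The coordinates remain independent, so only the $i$th perturbed coordinate carries information about $c_i$. Moreover, $c_i$ is the sum of $\lambda_iy_i/\omega_i$ and an independent centered variable of variance $1-\lambda_i^2/\omega_i$. Thus
$$
R^*_\epsilon\ge\sum_i\Bigl(1-\frac{\lambda_i^2}{\omega_i}\Bigr)+\sum_{i:\,\lambda_i>0}\frac{\lambda_i^2}{\omega_i}\,\frac{t_i}{\omega_i+t_i}
=\sum_i\Bigl(1-\frac{\lambda_i^2}{\omega_i+t_i}\Bigr).
\tag{9}
$$

Let $H$ be the linear estimator with gains $h_i=\lambda_i/(\omega_i+t_i)$. It is the jittering estimator for independent noise $w_i\sim\mathcal N(0,t_i)$. We have $h_i\le L$, with equality when $t_i>0$. The $i$th summand on the right of (9) equals $(1-h_i\lambda_i)^2+\sigma^2h_i^2+t_ih_i^2$. Therefore
$$
R^*_\epsilon\ge R_0(H)+\epsilon^2L^2 .
\tag{10}
$$
By the triangle inequality, $R_\epsilon(H)\le(\sqrt{R_0(H)}+\epsilon L)^2\le2R^*_\epsilon$. This proves Proposition 1.

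### B.2 Upper bound for the risk of white Gaussian jittering

Define
$$
p_i=L\lambda_i,\qquad Q=\epsilon^2L^2,\qquad B=\sum_i(1-p_i)_+^2,\qquad B_1=\min\{1,B\},\qquad M=\sum_i\Bigl(1-\frac{\lambda_i^2}{\omega_i}\Bigr).
$$
Since $h_i\lambda_i\le p_i$, we have $B\le R_0(H)$. Using (9), (10), and the zero estimator,
$$
Q+B\le R^*_\epsilon\le d,\qquad M\le R^*_\epsilon .
\tag{11}
$$
Also $B>0$, because $t_i>0$ implies $p_i<1$. We choose the jittering variance
$$
t=\frac\tau{L^2},\qquad\tau=\frac12\Bigl(\frac{QB_1}d\Bigr)^{1/3}\in\Bigl(0,\frac12\Bigr],
$$
which is an oblivious choice.

The jittering estimator has gains
$$
h_i'=\frac{\lambda_i}{\omega_i+t}\le\frac{Lp_i}{p_i^2+\tau}.
$$
Without a perturbation, its mean squared error in coordinate $i$ is
$$
q_i=1-\frac{\lambda_i^2}{\omega_i}+\frac{\lambda_i^2}{\omega_i}\Bigl(\frac t{\omega_i+t}\Bigr)^2\le1 .
$$
A set $J$ of coordinates contributes at most $N(J)^2$ to the robust risk, where
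$$
N(J)=\Bigl(\sum_{i\in J}q_i\Bigr)^{1/2}+\epsilon\max_{i\in J}h_i' .
$$

**Weakly measured coordinates.** The set $J=\{i:p_i\le1/2\}$ has at most $4B$ elements. For $i\in J$ we have $1-p_i\le\sqrt{B_1}$, and hence
$$
\frac{p_i}{p_i^2+\tau}=\frac{p_i^2}{p_i^2+\tau}+(1-p_i)\frac{p_i}{p_i^2+\tau}\le1+\sqrt{\frac{B_1}{4\tau}} .
$$
With (11) and Cauchy–Schwarz,
$$
N(J)\le\sqrt{\frac{QB_1}{4\tau}}+2\sqrt B+\sqrt Q\le\sqrt{\frac{QB_1}{4\tau}}+\sqrt{5R^*_\epsilon}.
$$

**Well-measured coordinates.** For $i\notin J$ we have $h_i'\le2L$ and $q_i\le1-\lambda_i^2/\omega_i+\tau^2p_i^{-4}$. Convexity gives $p^{-2}\le1+6(1-p)_+$ for $p\ge1/2$, so
$$
\Bigl(\sum_{i\notin J}p_i^{-4}\Bigr)^{1/2}\le\sqrt d+6\sqrt B .
$$
Using $\tau\le1/2$ and (11), we get
$$
N(J^c)\le\tau\sqrt d+\sqrt M+3\sqrt B+2\sqrt Q\le\tau\sqrt d+(1+\sqrt{13})\sqrt{R^*_\epsilon}.
$$

**Combining the bounds.** Since $5+(1+\sqrt{13})^2<36$, the triangle inequality in $\mathbb R^2$ gives
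$$
\sqrt{R_\epsilon(f_\nu)}\le\Bigl(d\tau^2+\frac{QB_1}{4\tau}\Bigr)^{1/2}+6\sqrt{R^*_\epsilon}
=\Bigl(\tfrac34d^{1/3}(QB_1)^{2/3}\Bigr)^{1/2}+6\sqrt{R^*_\epsilon}.
$$
The bound $QB_1\le R^*_\epsilon$ gives the second term in the definition of $\Gamma$. For the first, $B_1\le1$ and the AM–GM inequality applied to $Q/2,\,Q/2,\,B_1$ give
$$
(QB_1)^{2/3}\le Q^{2/3}B_1^{1/3}\le\frac{2^{2/3}}3(Q+B_1)\le\frac{2^{2/3}}3R^*_\epsilon .
$$
As $2^{2/3}/4=16^{-1/3}$, Theorem 2 follows. ∎

### B.3 Proof of Lemma 1

The case $a=0$ is trivial. For $a>0$ we use a change of measure of the Chapman–Robbins type [CR51].

Fix $s\in(0,1]$. Under an auxiliary distribution $\mathbb Q$, let $\tilde g\sim\mathcal N(0,s)$, let $\eta$ be an independent uniform sign, and put $g=\tilde g+a\eta$. Denote the density of $g$ by $q$ and the standard normal density by $\varphi$.

Define $\mathbb P$ by $d\mathbb P/d\mathbb Q=\varphi(g)/q(g)$. Under $\mathbb P$, the variable $g$ is standard normal and $|\tilde g-g|=a$. A Gaussian integral gives
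$$
\chi:=\int\frac{q^2}\varphi=\frac{e^{a^2/(2-s)}+e^{-a^2/s}}{2\sqrt{s(2-s)}} .
$$
For every $F$ with finite error under $\mathbb P$, the Cauchy–Schwarz inequality shows that $F(\tilde g)$ is $\mathbb Q$-integrable and that
$$
a=\mathbb E_{\mathbb Q}\,\eta\,(g-F(\tilde g))\le\bigl(\chi\;\mathbb E_{\mathbb P}(g-F(\tilde g))^2\bigr)^{1/2}.
$$
The error is thus at least $a^2/\chi$. We distinguish three cases.

- If $a^2\le3/2$, take $s=1$. Then $\chi=\cosh(a^2)\le1+a^2$, by convexity and $\cosh(3/2)<5/2$.
- If $3/2<a^2\le11$, use the construction with radius $\sqrt{3/2}$ and $s=1/2$. The error is at least $3\sqrt3/(2e+2e^{-3})>0.93>11/12\ge a^2/(1+a^2)$.
- If $a^2>11$, instead set $\tilde g=0$ when $|g|\le a$, and $\tilde g=g$ otherwise. By symmetry and $\mathbb Eg^8=105$, the error is at least $\mathbb E\,g^2\mathbf 1_{|g|\le a}\ge1-105/a^6\ge a^2/(1+a^2)$. ∎

## C Proof of Theorem 3

### C.1 Upper bound

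In this section $C$ denotes the covariance of $y$. Let $H_0=\Sigma A^TC^\dagger$ be the Wiener filter, whose error $H_0y-x$ is independent of $y$. With $T=t(C+tI)^{-1}$, the jittering estimator is $H_t=H_0(I-T)$.

Let $H$ be any linear estimator. Projecting its output onto the range of $\Sigma$ does not increase its robust risk, so we may assume that it has rank at most $d$. Put
$$
L=\|H\|,\qquad\Delta=H_0-H,\qquad B=\|\Delta C^{1/2}\|_F^2,\qquad R=R_\epsilon(H).
$$
Then $R_0(H)=R_0(H_0)+B$. A fixed perturbation along a top right singular vector of $H$ shows that $R\ge R_0(H)+\epsilon^2L^2$.

With $K=\Delta(I-T)$ and $\zeta=HTy$, we decompose the error as
$$
H_t(y+e)-x=\bigl[H_0y-x-\Delta Ty\bigr]+H(I-T)e+\bigl[Ke-\zeta\bigr].
$$
The matrix $T$ commutes with $C$ and satisfies $0\preceq T\preceq I$. So the first term has second moment at most $R_0(H)$, and the second has norm at most $\epsilon L$. Together they contribute at most $\sqrt{2R}$ to $\sqrt{R_\epsilon(H_t)}$.

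For the third term, the inequality $C(C+tI)^{-2}\preceq I/(4t)$ gives
$$
\|K\|_F^2\le\frac B{4t},\qquad\operatorname{Cov}(\zeta)\preceq\frac t4HH^T .
$$
Therefore
$$
\mathbb E\sup_{\|e\|\le\epsilon}\|Ke-\zeta\|^2
\le\epsilon^2\|K\|^2+\mathbb E\|\zeta\|^2+2\epsilon\,\mathbb E\|K^T\zeta\|
\le\frac{\epsilon^2B}{4t}+\frac{dtL^2}4+\frac{\epsilon L\sqrt B}2 .
$$
The infimum of the right-hand side over $t>0$ is $\frac12(\sqrt d+1)\epsilon L\sqrt B\le\frac14(\sqrt d+1)R$. We conclude that
$$
\inf_{t>0}\sqrt{R_\epsilon(H_t)}\le\Bigl(\frac{d^{1/4}+1}2+\sqrt2\Bigr)\sqrt R\le\bigl((d/16)^{1/4}+2\bigr)\sqrt R .
$$
Taking the infimum over $H$ proves part (a).

### C.2 Lower bound

Let $P=I-\theta\theta^T$. The linear estimator $v\mapsto(Pv,0)$ has squared error $\|Pe\|^2+\sqrt k\,(\theta^Ty)^2$, so its robust risk is $2\sqrt k$.

The function $D(v)=\mathbb E[y\mid y+w=v]$ does not depend on $\theta$. It has polynomial growth by the argument in Section A.1. At $v=y+\epsilon\theta$, the squared error of $f_\nu$ is
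$$
\|P(D(v)-y)\|^2+\sqrt k\,\bigl(\theta^T(D(v)-y)\bigr)^2 .
\tag{12}
$$

Given $v$, the vector $\theta$ has density proportional to $e^{\epsilon\theta^Tv}$ on the sphere. The tangent vector field $\theta\mapsto e^{\epsilon\theta^Tv}PD(v)$ has divergence $e^{\epsilon\theta^Tv}(\epsilon Pv-k\theta)^TD(v)$. This integrates to zero over the sphere. Since $Pv=Py$, we obtain
$$
\mathbb E\,\theta^TD(v)=\epsilon\kappa,\qquad\text{where}\quad\kappa=\frac1k\,\mathbb E\,(Py)^TD(v).
$$

We have $\mathbb E\,(Py)^T(y-D(v))=k(1-\kappa)$ and $\mathbb E\|Py\|^2=k$. By Cauchy–Schwarz, the first term of (12) has mean at least $k(1-\kappa)^2$. By Jensen's inequality, the second has mean at least $\sqrt k\,\epsilon^2\kappa^2=k\kappa^2$. Hence
$$
\mathbb E_\theta R_\epsilon(f_\nu)\ge k\bigl((1-\kappa)^2+\kappa^2\bigr)\ge\frac k2 ,
$$
which proves part (b). ∎
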